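\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}

\def\C{\mathbb{C}}\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\Q{\mathbb{Q}}\def\P{\mathbb{P}}
\def\X{\mathbf{X}}\def\f{\mathbf{f}}\def\g{\mathbf{g}}\def\h{\mathbf{h}}\def\F{\mathbf{F}}
\def\bd{\mathbf{d}}\def\bn{\mathbf{n}}
\def\sC{\mathscr{C}}\def\sD{\mathscr{D}}\def\sZ{\mathscr{Z}}
\def\Zb{\overline{\mathscr{Z}}}\def\Zo{\mathscr{Z}^\circ}\def\cN{\mathcal{N}}
\def\ii{\mathrm{i}}\def\re{\operatorname{Re}}\def\im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Solving square multi-homogeneous systems deterministically,\\
in time quadratic in a B\'ezout bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that computes an exact parametrization of the nonsingular solutions of any square polynomial system over $\Z$, or of all its solutions if these are known to be finite in number. Up to logarithms and to a polynomial in the degree and the number of variables, its bit cost is linear in the length of a straight-line program for the input, quadratic in the height, and quadratic in a multi-homogeneous B\'ezout bound for a homotopy curve. This bound is within a polynomial factor of the B\'ezout number when all partial degree bounds are positive, and also for Lagrange systems. To our knowledge, all earlier algorithms with such a quadratic cost are randomized. The proof bounds the work of analytic continuation by an integral for the hyperbolic metric of the curve, and bounds this integral by a height.

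As an application, the least real critical value of a coordinate on a smooth complete intersection with finitely many critical points is computed deterministically, in time quadratic in the generic number of critical points.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

This paper is about the role of randomness in the exact solution of polynomial systems. The known bounds on the bit size of a parametrization of the solutions are quadratic in the B\'ezout number. Safey El Din and Schost~\cite{SaSc18} showed that the nonsingular solutions can be computed in essentially that time, with the multi-homogeneous structure taken into account, and applied this to polynomial minimization.

Their algorithm draws a prime and a linear form at random. After an unlucky draw it may lose solutions without warning, and they leave open how to check the output of their homotopy at a comparable cost~\cite[\S3.6]{SaSc18}. In an optimization problem, the lost solution may be the minimizer. We show that the random choices can be removed altogether, and the exponent two kept.

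Let $\bn=(n_1,\dots,n_m)$ be positive integers with sum $N$, and let $\X=(\X_1,\dots,\X_m)$ be blocks of variables, with $\X_j=(X_{j,1},\dots,X_{j,n_j})$. For $\f=(f_1,\dots,f_N)$ in $\Z[\X]$, we write $V(\f)\subset\C^N$ for the set of solutions, and $Z(\f)$ for the finite subset where the Jacobian determinant is nonzero. We want to compute $Z(\f)$ for every $\f$, even if $V(\f)$ has components of positive dimension, and to compute $V(\f)$ when it is finite.

\subsection{Bit size and data structures}

We say that $\f$ has \emph{multi-degree} at most $\bd=(d_{i,j})$ if $\deg(f_i,\X_j)\le d_{i,j}$ for all $i,j$, and we put $\mathfrak d=\max_i\sum_j d_{i,j}$. The \emph{height} of an integer polynomial is the logarithm of the largest absolute value of its coefficients. Let $\chi_i=\sum_j d_{i,j}\vartheta_j$. Working modulo $\langle\zeta^2,\vartheta_0^2,\vartheta_1^{n_1+1},\dots,\vartheta_m^{n_m+1}\rangle$, we define $\sC$ and $\sD$ as the sums of the coefficients of
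\[
\prod_{i=1}^N\chi_i\qquad\text{and}\qquad\prod_{i=1}^N(\zeta+\vartheta_0+\chi_i),
\]
respectively. The first is the multi-homogeneous B\'ezout number, which bounds the number of isolated points of $V(\f)$. The second controls the degree and the height of a homotopy curve.

If all $d_{i,j}$ are positive, deleting factors from $\prod_i\chi_i$ cannot increase the sum of its coefficients, since the deleted factors can complete any monomial to $\vartheta_1^{n_1}\cdots\vartheta_m^{n_m}$. In that case
\begin{equation}\label{eq:DC}
\sC\le\sD\le(N^2+N+1)\,\sC .
\end{equation}

Let $S\subset\C^N$ be finite and defined over $\Q$. A \emph{zero-dimensional parametrization} of $S$ consists of an integer linear form $\lambda$ that is injective on $S$, together with the following polynomials of $\Q[T]$:
\begin{equation}\label{eq:param}
q=\prod_{\xi\in S}(T-\lambda(\xi)),\qquad
v_i=\sum_{\xi\in S}\xi_i\prod_{\xi'\ne\xi}(T-\lambda(\xi'))\quad(1\le i\le N).
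\end{equation}
The points of $S$ are the values of $(v_1/q',\dots,v_N/q')$ at the roots of $q$.

We count bit operations on a random access machine with logarithmic cost. Throughout, $s\ge1$ is an integer bound on heights and $\sigma\ge0$ is an integer precision parameter. We write
\[
O^*(B)\quad\text{for a quantity at most}\quad B\cdot\big(2N\mathfrak d\log(s+\sigma+2)\big)^{O(1)},
\]
where the exponent is an absolute, effective constant.

\subsection{Main results}

\subsubsection{Solving multi-homogeneous systems}

\begin{theorem}\label{thm:main}
Let $\f=(f_1,\dots,f_N)$ in $\Z[\X]$ have multi-degree at most $\bd$ and height at most $s$. Suppose it is given by a division-free straight-line program of length $L$, with integer constants of height at most $s$. Let $S=Z(\f)$; if $V(\f)$ is known to be finite, one may take $S=V(\f)$ instead.

There is a deterministic algorithm that, given the program, $\bd$, $s$ and $\sigma$, computes a zero-dimensional parametrization of $S$. It also computes disjoint boxes of side at most $2^{-\sigma}$ around the points of $S$, and determines which points are real. It uses
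\[
O^*\big(L\,s\sD\,(s\sD+\sigma)\big)
\]
bit operations. The polynomials it returns have degree at most $\sC$ and height $O^*(s\sD)$.
\end{theorem}

Here the height of a rational polynomial refers to a common denominator and the corresponding numerators. Taking $\sigma=0$ and using~\eqref{eq:DC} gives the following.

\begin{corollary}
If all $d_{i,j}$ are positive, the parametrization in Theorem~\ref{thm:main} is computed deterministically in $O^*(Ls^2\sC^2)$ bit operations. This applies to equations of total degrees $d_1,\dots,d_N\ge1$, with $\sC=d_1\cdots d_N$. For $N$ quadratic equations, the cost is $4^Ns^2(2N\log(s+2))^{O(1)}$.
\end{corollary}

The Monte Carlo bound of~\cite{SaSc18} remains better in two respects. It is linear in $s$, where ours is quadratic. It also has $\sC$ in place of one factor $\sD$, which can matter when some $d_{i,j}$ vanish. We have not optimized the constants or the factors hidden in $O^*$, and our algorithm does not test whether $V(\f)$ is finite.

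\subsubsection{Minimization problems}

\begin{theorem}\label{thm:min}
Let $1\le p<n$ and $d\ge2$. Let $\h=(h_1,\dots,h_p)$ in $\Z[X_1,\dots,X_n]$ have degree at most $d$ and height at most $s$, and be given by a program of length $L$ as above. Assume that the Jacobian matrix of $\h$ has rank $p$ on $V=V(\h)\subset\C^n$, and that $x_1$ has finitely many critical points on $V$. Put
\[
\sC=\binom{n-1}{p-1}d^p(d-1)^{n-p}.
\]
A deterministic algorithm decides whether there is a real critical point. If so, it computes the sign of the least value of $x_1$ at such a point, and an interval of length $2^{-\sigma}$ containing this value. The cost is
\[
L\,s\sC\,(s\sC+\sigma)\,\big(nd\log(s+\sigma+2)\big)^{O(1)}
\]
bit operations. The value is the minimum of $x_1$ on $V\cap\R^n$ whenever that minimum exists.
\end{theorem}

For a fixed number $p$ of quadratic constraints, the dependence on $n$ is $n^{2p+O(1)}$, with an absolute constant in the exponent. Root isolation is included in this bound; the isolation step used in~\cite{SaSc18} is cubic in $\sC$.

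\subsubsection{The method}

Put $H=s\sD$. We deform $\f$ to a start system, as in~\cite{SaSc18}, but work over $\C$. A path may have to be followed until the deformation parameter is about $e^{-H}$. Where the condition number is $e^w$, one of our continuation steps needs about $w$ Taylor coefficients. Following the $\sC$ paths one at a time would therefore be too slow.

We explore the homotopy curve once, as a Riemann surface, covering it by discs and annuli that are shared by all the paths. The total number of series coefficients turns out to be bounded by the integral of $w$ against hyperbolic area. The curvature equation converts this integral into a sum over punctures and critical points, and arithmetic intersection theory bounds the sum by $O^*(H)$. Each coefficient is needed to $O^*(H)$ bits, which gives the quadratic cost.

\subsection{Related work}

\subsubsection{Polynomial systems}

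Costs that are quadratic in a degree bound come from lifting techniques~\cite{GiLeSa01,SaSc18,GiMa19,HoLe21}, all of which are randomized. When $\sC$ distinct simple solutions are found, counting shows that none is missing; otherwise this check is not available. Trying all primes is not a remedy. The known bounds on the number of bad primes are at least of the order of the B\'ezout number (see~\cite{SaSc18,ElSc26}), and each trial has quadratic cost.

Methods with guaranteed output use resultants or linear algebra in the quotient ring~\cite{Canny90,Rouillier99}, and all the general bounds we know for them are at least cubic. For dense systems of degree $d$ with finitely many projective solutions and fixed $N$, Brand and Sagraloff~\cite{BrSa16} obtain the expected cost $\tilde O((d+s)d^{(\omega+2)N-\omega-1})$ with a Las Vegas algorithm, where $\omega$ is the exponent of matrix multiplication. In that setting $L=O(d^N)$, so Theorem~\ref{thm:main} gives $\tilde O(s^2d^{3N+O(1)})$. We claim no improvement for very small $N$, such as the bivariate case~\cite{Bouzidi16}.

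Known bit bounds for certified path tracking depend on the condition length of the path~\cite{BeLe13}. Lairez's deterministic algorithm~\cite{Lairez17} finds one root, and is analyzed on average. Several of our ingredients are familiar. High-order predictors are used in~\cite{TeBaVe20,GuLa24}. Recovering endpoints from winding numbers and Cauchy integrals is due to Morgan, Sommese and Wampler~\cite{MoSoWa91}. Bounding the size of a subdivision by an integral is the idea of continuous amortization~\cite{BuKrYa09}. Proposition~\ref{prop:integral} adapts the curvature proof of the second main theorem of value distribution theory~\cite{Nevanlinna70}, and Lemma~\ref{lem:area} is an estimate in the style of~\cite{Ahlfors38,BePo78}. As in~\cite{SaSc18}, our height bounds rest on the work of D'Andrea, Krick and Sombra~\cite{DKS13}.

\subsubsection{Minimization problems}

The Lagrange formulation and its B\'ezout number are taken from~\cite{SaSc18}. For $p$ quadratic equations, Barvinok~\cite{Barvinok93} and Grigoriev and Pasechnik~\cite{GrPa05} give deterministic algorithms that need no regularity assumption. The exponent of $n$ in~\cite{GrPa05} is $O(p)$, with an unspecified constant.

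\subsection{Plan of the paper}

Section~\ref{sec:prelim} introduces the homotopy curve and states the height bounds. Section~\ref{sec:geom} studies the geometry of the curve. Section~\ref{sec:algo} describes the algorithm and proves Theorem~\ref{thm:main}, and Section~\ref{sec:min} proves Theorem~\ref{thm:min}. The height bounds are proved in Section~\ref{sec:heights}.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic tools}\label{ssec:tools}

We may assume that $s\ge100$. We also assume $\sC>0$, since otherwise there is no isolated solution. We put $H=s\sD$; as $\sD\le(\mathfrak d+2)^N$, we have $\log H=O^*(1)$. Vectors carry the maximum norm, and $\ii=\sqrt{-1}$.

Products and Taylor shifts of integer polynomials, rational reconstruction by continued fractions, and approximation of $\exp$, $\log$ and $\pi$ take deterministic softly linear time~\cite{GaGe13,Brent76}. Let $k\ge M$. A polynomial of degree at most $M$, with coefficients bounded by $2^k$, can be evaluated within $2^{-k}$ at $M$ points of modulus at most $2^{k/M}$ in deterministic time $\tilde O(Mk)$~\cite{Kirrinnis98,KoSa13}.

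We shall evaluate straight-line programs on dyadic complex numbers, and on truncated series with such coefficients. The degree and height of the polynomial computed give a denominator for the result and a bound on its numerator. We can thus run the program modulo a power of $3$, so the size of its intermediate results does not matter.

\subsection{The homotopy curve}\label{ssec:curve}

We use the start system of~\cite[\S3.2]{SaSc18} (see also~\cite{JeSa07}), with its nodes shifted to be positive:
\[
g_i=\prod_{j=1}^m\ \prod_{a=d_{1,j}+\cdots+d_{i-1,j}+1}^{d_{1,j}+\cdots+d_{i,j}}
\big(X_{j,1}+aX_{j,2}+\cdots+a^{n_j-1}X_{j,n_j}+a^{n_j}\big).
\]
A root of $\g$ is obtained by choosing one factor in each $g_i$, with $n_j$ chosen factors in block $j$. Its $j$th block lists the lower coefficients of $\prod_a(T-a)$, the product being over the chosen nodes. So $\g$ has $\sC$ roots, all simple, and their coordinates are nonzero integers of height $O^*(1)$. Backtracking lists them in time $O^*(\sC)$, because a bipartite matching test decides whether a partial choice can be completed. The same method computes $\sD$ in time $O^*(\sD)$.

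Let $\F=\f+t\g$ and $J=\det(\partial\F/\partial\X)$, and define
\[
\sZ=\{(t,x)\in\C^{N+1}:\ \F(t,x)=0,\quad t\,x_1\cdots x_N\,J(t,x)\neq0\}.
\]
This is a smooth curve on which $t$ is everywhere a local coordinate. We denote by $\Zb$ its smooth compactification, which may be disconnected.

At each root of $\g$, the Jacobian determinant of $\g$ is a nonzero integer. Apply the Newton--Kantorovich theorem to $\g+\f/t$. It gives an integer $\tau=O^*(s)$, which we take at least $N$, with the following property. For $|t|\ge e^{2\pi(\tau-1)}$, Newton's iteration from each root of $\g$ converges quadratically to a solution $x(t)$, holomorphic in $1/t$. These solutions are distinct, and the moduli of $x_i(t)$ and $J(t,x(t))/t^N$ are within a factor $2$ of their limits at infinity. By the B\'ezout bound, these $\sC$ \emph{start branches} account for all isolated solutions in this range of $t$. The \emph{start points} are their points over $t=e^{2\pi\tau}$.

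The set of finite limit points of the homotopy is
\[
\Lambda=\{x(b):\ b\in\Zb,\ t(b)=0,\ x(b)\text{ finite}\}\subset V(\f).
\]
It has at most $\sC$ elements, and \emph{it contains every isolated point $\xi$ of $V(\f)$}. Indeed, $(0,\xi)$ lies on a one-dimensional component of $\{\F=0\}$ on which $t$ is not constant. A general point of this component is isolated in its fiber. Hence the component contains a start branch, and lies in the closure of $\sZ$.

From now on, we embed $\sZ$ in $\C^{2N+4}$ by the functions
\[
t^{\pm1},\ x_1^{\pm1},\dots,x_N^{\pm1},\ J^{\pm1},
\]
which we call its \emph{coordinates}. The image is closed. Its points $y$ over a given $t$ are the solutions of a square system $\Phi(t,y)=0$. This system consists of $\F$, two equations that define the coordinates $t$ and $J$, and $N+2$ equations saying that paired coordinates have product $1$.

The matrix $\partial_y\Phi$ is block triangular, and on $\sZ$ its determinant is $\pm tx_1\cdots x_NJ^2$. Multiplying its adjugate by a signed monomial, we get a polynomial matrix $G$ with $G\,\partial_y\Phi=I$ on $\sZ$. Define
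\[
E=(\Phi,\ I-G\,\partial_y\Phi),\qquad \cN=y-G\Phi .
\]
The map $E$ vanishes on $\sZ$, and $\cN$ is a division-free Newton operator. All these maps have degree $O^*(1)$ and height $O^*(s)$, and are computed by programs of length $O^*(L)$. Fix an integer $K=O^*(1)$ such that, for all $a\ge s$, they and their first two differentials are bounded by $e^{Ka/10}$ on $\{|t|,\|y\|\le2e^a\}$.

\begin{lemma}\label{lem:newton}
Let $a\ge s$ and $|t|,\|y\|\le e^a$.
\begin{enumerate}
\item[(a)] If $\varepsilon=\|E(t,y)\|\le e^{-Ka}$, there is a point of $\sZ$ over $t$ within $e^{Ka/2}\varepsilon$ of $y$. It varies holomorphically in holomorphic families of such pairs $(t,y)$.
\item[(b)] If $y$ is a point of $\sZ$ over $t$ and $\|y'-y\|\le1$, then $\|\cN(t,y')-y\|\le e^{Ka/2}\|y'-y\|^2$. In particular, every other point of $\sZ$ over $t$ is at distance at least $e^{-Ka/2}$ from $y$.
\end{enumerate}
\end{lemma}
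\begin{proof}
Put $B=e^{Ka/10}$. For (a), consider $y'\mapsto y'-G(t,y)\Phi(t,y')$ on the ball of radius $2B\varepsilon$ about $y$. It moves $y$ by at most $B\varepsilon$, and its differential has norm at most $\varepsilon+2B^3\varepsilon\le1/2$. Its iterates therefore converge uniformly to a fixed point. This is a zero of $\Phi$, because $\|I-G\partial_y\Phi\|<1$ makes $G(t,y)$ invertible. For (b), use Taylor's formula with $\cN(t,y)=y$ and $\partial_y\cN(t,y)=0$.
\end{proof}

\subsection{Height bounds}

From each component of $\sZ$, remove the points where some coordinate that is not constant on that component equals $1$. Call the resulting curve $\Zo$, and call the points of $\Zb\setminus\Zo$ \emph{punctures}. On $\Zo$, every nonconstant coordinate omits the values $0$, $1$ and $\infty$.

For a coordinate $\psi$, let $\Zb_\psi$ be the union of the components of $\Zb$ on which $\psi$ is not constant. Let $m_\psi(b)$ be the local degree of $\psi$ at $b\in\Zb_\psi$. Let $\Sigma_\psi$ be the set of points $b\in\Zb_\psi$ with $\psi(b)\ne\infty$ that are punctures or critical points of $\psi$. The next proposition is proved in Section~\ref{sec:heights}.

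\begin{proposition}\label{prop:height}
There is a number $H_1=O^*(H)$, with $H_1\ge H$, that has the following properties.
\begin{enumerate}
\item[(a)] For any two coordinates $\phi$ and $\psi$, possibly equal,
\[
\sum_{b\in\Sigma_\psi,\ \phi(b)\ne\infty}m_\psi(b)\,\big(s+\log^+|\phi(b)|\big)\le H_1 .
\]
\item[(b)] For each $i$, the polynomial $\prod_{\xi\in\Lambda}(U-\xi_i)$ divides a nonzero integer polynomial whose logarithmic Mahler measure is at most $H_1$.
\item[(c)] An isolated point of $V(\f)$ is at distance at least $e^{-H_1}$ from every other point of $V(\f)$.
\end{enumerate}
\end{proposition}

We record three consequences of (a). Every coordinate has degree at most $H_1$, because its zeros are punctures. There are at most $H_1$ punctures with $t\ne\infty$. Finally, a coordinate that is finite at a point over $t=0$ has modulus less than $e^{H_1}$ there. This last bound applies in particular to a coordinate that is constant on a component.

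We now fix an integer $W=O^*(H+\sigma)$, which sets the working precision, such that
\begin{equation}\label{eq:W}
W\ge\sigma+2,\qquad W\ge2^{30}H_1\log W .
\end{equation}
We also take $W$ larger than finitely many quantities of size $O^*(H)$, independent of $W$, which appear in Section~\ref{sec:algo}. Note that $\log W=O^*(1)$.

\section{The geometry of the homotopy curve}\label{sec:geom}

\subsection{Weight, radius and period}

For $y\in\sZ$, let $\gamma_y$ be the germ at $z=0$ of the holomorphic map to $\sZ$ determined by
\[
\gamma_y(0)=y,\qquad t(\gamma_y(z))=t(y)e^{2\pi z}.
\]
We attach four numbers to $y$.
\begin{itemize}
\item The \emph{weight} is $w(y)=s+\log\|y\|$. Since the coordinates come in inverse pairs, $\big|\log|\phi(y)|\big|\le w(y)-s$ for each coordinate $\phi$.
\item The \emph{radius} $r(y)$ is the largest $R$ such that $\gamma_y$ extends to a holomorphic map $\{|z|<R\}\to\sZ$ with $w\circ\gamma_y\le2w(y)$. Looking at $t$, we see that $r(y)\le w(y)/\pi$.
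\item The \emph{period} $\nu(y)$ is the least $k\ge1$ such that the circle $|t|=|t(y)|$, traversed $k$ times, lifts to a closed path in $\sZ$ starting at $y$. It is $\infty$ if there is no such $k$.
\item The \emph{load} is $\ell(y)=w(y)\min(1,\nu(y)/r(y))$. It is at least $1$.
\end{itemize}
Up to a factor $O^*(1)$, the load will be the number of series coefficients used in a step from $y$.

\begin{lemma}\label{lem:slow}
Let $y\in\sZ$ and $r=r(y)$.
\begin{enumerate}
\item[(a)] Let $y'=\gamma_y(z)$ with $|z|\le r/32$. Then $w$, and $\log|\phi|$ for every coordinate $\phi$, change by at most $w(y)/3$ between $y$ and $y'$. Moreover $r/32\le r(y')\le32r$.
\item[(b)] If $\gamma_y(z)=\gamma_y(z')$ with $z\ne z'$ and $|z|,|z'|\le r/4$, then $\nu(y)$ is finite and $z-z'\in\ii\nu(y)\Z$.
\item[(c)] If $\nu(y)\le r/2$, then $\gamma_y$ extends to an $\ii\nu(y)$-periodic map on the strip $|\re z|<r/2$. All its values have period $\nu(y)$.
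\end{enumerate}
\end{lemma}
\begin{proof}
The function $\log|\phi\circ\gamma_y|$ is harmonic on $|z|<r$, with absolute value at most $2w(y)$. On $|z|\le r/16$ its gradient is at most $4w(y)/(15r/16)$, so it stays within $w(y)/3$ of its value at $0$. On that disc we thus have $w\circ\gamma_y\le\frac43w(y)\le2w(y')$, which gives $r(y')\ge r/32$. If we had $r(y')>32r$, the same inequality applied from $y'$ would give $r>r$. This proves (a).

Two lifts of the same map to the $t$-line that agree at one point agree on any connected common domain. In (b), we have $z-z'=\ii k$ with $k\in\Z$ and $|k|\le r/2$. The maps $\gamma_y(\cdot+\ii k)$ and $\gamma_y$ agree at $z'$, hence at $0$, so $\nu(y)$ divides $k$. In (c), the maps $\gamma_y(\cdot+\ii\nu(y))$ and $\gamma_y$ agree at $0$. So $\gamma_y$ extends periodically from the square $|\re z|,|\im z|<r/2$. A smaller period at any point of the strip would likewise be a period at $0$.
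\end{proof}

\subsection{The integral of the weight}

Since $t$ omits $0$, $1$ and $\infty$, the curve $\Zo$ carries a complete metric of curvature $-1$. We denote its area form by $dA$. We use Schottky's theorem in the form given by Ahlfors~\cite{Ahlfors38}: a holomorphic function $\phi$ on the unit disc that omits $0$ and $1$ satisfies
\[
\log|\phi(u)|\le\frac{1+|u|}{1-|u|}\,\big(7+\log^+|\phi(0)|\big).
\]
Applying it to the coordinates on the universal cover, we get, for $y,y'$ in the same component of $\Zo$,
\begin{equation}\label{eq:schottky}
w(y')\le e^{\operatorname{dist}(y,y')}\,(w(y)+7).
\end{equation}
As $w\ge100$, any holomorphic map $\Pi$ from the unit disc to $\Zo$ satisfies $w\circ\Pi\le2w(\Pi(0))$ on $|u|\le1/4$. In particular,
\begin{equation}\label{eq:quarter}
r(y)\ge R/4\quad\text{if $\gamma_y$ extends to a map }\{|z|<R\}\to\Zo .
\end{equation}

The following estimate is the source of the quadratic bound.

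\begin{proposition}\label{prop:integral}
We have $\displaystyle\int_{\Zo}\min(w,4W)\,dA=O^*(H)$.
\end{proposition}
\begin{proof}
Use the Gauss--Bonnet formula, and the Riemann--Hurwitz formula for $t$. They show that a component of $\Zo$ has area $2\pi\sum m_t(b)$, the sum being over its punctures with $t(b)\ne0,\infty$. By Proposition~\ref{prop:height}(a), the total area $A$ is at most $2\pi H_1/s$. It is therefore enough to bound the integral of $\min(\log^+|\phi|,4W)$ for each coordinate $\phi$. The same formula and the same proposition, with $\psi=t$, bound by $2\pi H_1$ the contribution of the components where $\phi$ is constant.

Now work on $\Zb_\phi$. Let $dA_0$ be the hyperbolic area form of $\C\setminus\{0,1\}$, and write $dA=e^{2\alpha}\phi^*dA_0$. The Schwarz lemma gives $\alpha\ge0$. Both metrics have curvature $-1$, so away from punctures and critical points we have an equality of measures
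\[
\Delta\alpha=dA-\phi^*dA_0 .
\]
Near a puncture, the metric is $|du|/(|u|\log(1/|u|))$ in a suitable local coordinate $u$. It follows that $\alpha$ is bounded near the poles of $\phi$. Near $b\in\Sigma_\phi$ with $|\phi(b)|>1$, it follows that
\[
\alpha=c_b\log(1/|u|)+O(\log\log(1/|u|)),
\]
where $c_b=m_\phi(b)$ at a puncture and $c_b=m_\phi(b)-1$ otherwise. The flux of $\alpha$ through a small circle about $b$ tends to $-2\pi c_b$, and the flux about a pole tends to $0$.

Choose a smooth function $\eta$ on $\R$ that vanishes on $(-\infty,1]$. We require that $\eta'$ increases from $0$ to $1$ on $[1,2]$ with $\eta''\le2$, equals $1$ on $[2,4W]$, decreases to $0$ on $[4W,4W+1]$, and vanishes afterwards. Then $\omega=\eta(\log|\phi|)$ is smooth on $\Zb_\phi$, and
\[
\omega\le\min(\log^+|\phi|,4W)\le\omega+2 .
\]
Green's formula gives
\[
\int\omega\,dA=\int\omega\,\phi^*dA_0+2\pi\sum_b c_b\,\omega(b)+\int\alpha\,\Delta\omega .
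\]

By the shape of $dA_0$ near infinity, the first term is $O(\deg(\phi)\log W)$. The second is at most $2\pi H_1$, by Proposition~\ref{prop:height}(a) with $\psi=\phi$. For the third, note that $\Delta\omega$ is the pull-back by $\phi$ of the measure with density $\eta''(\log|u|)/|u|^2$ on $\C$. This density is nonpositive outside the compact annulus $1\le\log|u|\le2$. Hence $\Delta\omega\le c\,\phi^*dA_0$ for an absolute constant $c$. Since $0\le\alpha\le e^{2\alpha}$, the third term is at most $cA$.
\end{proof}

For $y\in\sZ$, put $B(y)=\gamma_y(\{|z|<2^{-55}r(y)\})$.

\begin{lemma}\label{lem:area}
If $w(y)\le3W$ and $r(y)\ge W^{-2}$, then
\[
\ell(y)\le O(\log^2W)\int_{B(y)\cap\Zo}\min(w,4W)\,dA .
\]
\end{lemma}
\begin{proof}
Let $y'\in B(y)\cap\Zo$. Let $\Pi$ be a universal covering of its component of $\Zo$ by the unit disc, with $\Pi(0)=y'$. Put $z(u)=\frac1{2\pi}\log\big(t(\Pi(u))/t(y')\big)$ and $a=|z'(0)|$. At $y'$, the density of $dA$ with respect to Lebesgue measure in $z$ is $4/a^2$.

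On $|u|\le1/4$ we have $|\re z|\le w(y')/2$. Hence $0<|z'|\le8w(y')$ on $|u|\le1/8$. Put $k=1+\log(8w(y')/a)$. The Borel--Carath\'eodory inequality, applied to $\log(z'/z'(0))$, gives $|z'/z'(0)-1|\le1/2$ for $|u|\le1/(56k)$. So $z$ is injective on that disc, and its image contains the disc of radius $a/(112k)$. Composing its inverse with $\Pi$ shows that $r(y')\ge a/(112k)$.

Either $a\le r(y')$, or $k\le1+\log(8w(y')/r(y'))=O(\log W)$. In both cases $a=O(r(y)\log W)$, by Lemma~\ref{lem:slow}(a).

By Lemma~\ref{lem:slow}(b), $\gamma_y$ maps injectively into $B(y)$ an open rectangle of width $2^{-55}r(y)$ and height $\min(2^{-55}r(y),\nu(y))$. The hyperbolic area of $B(y)\cap\Zo$ is therefore at least a constant times $\min(1,\nu(y)/r(y))/\log^2W$. Finally, $\frac23w(y)\le w\le4W$ on $B(y)$.
\end{proof}

\subsection{Points of large weight}

We now show that a point of weight about $W$, whose radius is not too small, lies deep in a neighborhood of a puncture over $t=0$ or $t=\infty$.

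\begin{lemma}\label{lem:cusp}
Let $y\in\sZ$ satisfy $W/2\le w(y)\le3W$ and $r(y)\ge W^{-2}$. There are an integer $k\ne0$ and a holomorphic embedding $\iota$ of a disc $\{|u|<\varrho\}$ in $\Zb$, with $\iota(1)=y$, such that $\iota(0)$ is the only puncture in its image and the following holds.
\begin{enumerate}
\item[(a)] $t\circ\iota=t(y)u^k$, and $k>0$ if and only if $|t(y)|<1$.
\item[(b)] Every coordinate satisfies $\phi\circ\iota=\phi(y)u^{k_\phi}(1+\varepsilon_\phi(u))$, with $k_\phi\in\Z$ and $|\varepsilon_\phi|\le1/10$.
\item[(c)] $\nu(y)=|k|\le2^{-22}r(y)$.
\item[(d)] The number $\varrho'=\exp(2\pi r(y)/(32|k|))$ is less than $\varrho$, and $w\circ\iota\ge W/5$ for $0<|u|\le\varrho'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a coordinate $\psi$ with $\log|\psi(y)|=w(y)-s$. This exceeds $H_1$, so $\psi$ is not constant near $y$. Consider the component of $\{|\psi|>e^{H_1}\}\subset\Zb$ that contains $y$. By Proposition~\ref{prop:height}(a), it does not meet $\Sigma_\psi$. With its poles removed, it is a connected unramified cover of a punctured disc. It is therefore a disc $|v|<1$ on which $\psi=e^{H_1}v^{-j}$, with $1\le j\le H_1$, and its only puncture is $v=0$.

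Let $\Omega=\gamma_y(\{|z|\le r(y)/32\})$. By Lemma~\ref{lem:slow}(a), $\log|\psi|\ge W/4$ on $\Omega$. By~\eqref{eq:W}, it follows that
\begin{equation}\label{eq:deep}
\log(1/|v|)\ge2^{27}\log W\quad\text{on }\Omega .
\end{equation}

On the disc, write each coordinate as $\phi=v^{k_\phi}e^{\beta_\phi(v)}$, with $|k_\phi|\le H_1$ and $\beta_\phi$ holomorphic. We have $\log(1/|v(y)|)\le3W$. In the metric of the punctured disc, which dominates that of $\Zo$, every point of the circle $|v|=1/2$ is thus within $\log W+7$ of $y$. By~\eqref{eq:schottky}, $|\re\beta_\phi|\le4000W^2$ on that circle. Hence $|\beta_\phi'|\le W^3$ for $|v|\le1/4$, and
\begin{equation}\label{eq:flat}
|\beta_\phi(v)-\beta_\phi(0)|\le W^{-7},\qquad|v\beta_\phi'(v)|\le W^{-7}\qquad\text{for }|v|\le W^{-10}.
\end{equation}

Put $k=k_t$. If $k$ were $0$, then $\log|t|$ would vary by at most $2W^{-7}$ on $\Omega$, contradicting $r(y)\ge W^{-2}$. So we can define $\tilde v=v\exp((\beta_t(v)-\beta_t(0))/k)$. By~\eqref{eq:flat}, $\tilde v$ is injective on $|v|\le W^{-10}$, and its image contains the disc of radius $W^{-10}/2$. On the latter disc, let $u=\tilde v/\tilde v(y)$, and let $\iota$ be the inverse of $u$. By~\eqref{eq:deep}, we have $\log\varrho\ge2^{27}$, and the image of $\iota$ contains $\Omega$.

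The formula in (a) holds by construction. The statement on the sign of $k$ holds because $t$ omits $1$ on $0<|u|<\varrho$. Part (b) follows from~\eqref{eq:flat}. We have $\gamma_y(z)=\iota(e^{2\pi z/k})\in\Zo$ for $|z|<2^{24}|k|$, so (c) follows from~\eqref{eq:quarter}. Finally, $\Omega$ contains the point $u=\varrho'$, where $\log|\psi|\ge W/4$. Since $k_\psi<0$, part (b) then gives (d).
\end{proof}

\section{The main algorithm: proof of Theorem~\ref{thm:main}}\label{sec:algo}

\subsection{One continuation step}

The algorithm handles only points of weight at most $4W$. Such a point $y$ is \emph{represented} by two pieces of data. The first is the exact value of $\frac1{2\pi}\log t(y)\in\C/\ii\Z$, which will be a dyadic number with $O^*(1)$ bits. The second is an approximation of $y$ within $e^{-4KW}$. By Lemma~\ref{lem:newton}(b), these data determine $y$, and we can refine them to $O^*(W)$ bits in time $O^*(LW)$. We write $\bar w(y)$ for a computed integer within $1$ of $w(y)$.

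\begin{lemma}\label{lem:step}
Let $y$ be a represented point with $w(y)\le3W$ and $r(y)\ge W^{-2}$. Suppose we are given a \emph{hint} $\hat\nu$, equal either to $\nu(y)$ or to $\infty$, and put $\hat\ell=w(y)\min(1,\hat\nu/r(y))$. With $O^*(L\hat\ell W)$ bit operations, one can compute:
\begin{enumerate}
\item[(a)] a power of two $\rho(y)$ such that $2^{-16}r(y)\le\rho(y)\le r(y)/64$;
\item[(b)] representations of $\gamma_y(z)$, for any $O(\hat\ell)$ dyadic numbers $z$ with $O^*(1)$ bits and $|z|\le2\rho(y)$;
\item[(c)] if $\hat\nu\le r(y)/320$, a Laurent polynomial in $u=e^{2\pi z/\hat\nu}$ that is within $e^{-3w(y)}$ of $\gamma_y$ on $|u|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $w,\bar w,r$ for the values at $y$. To each $R$ in $(0,w]$ we attach a domain $D_R$ of the $z$-plane, a vector-valued \emph{predictor} $P$, and a number $\|P\|_R$ that bounds $P$ on $D_R$.

\emph{Disc case, $R<\hat\nu$.} Let $D_R=\{|z|\le R\}$ and $M=40K\bar w$. Let $P=\sum_{j<M}P_jz^j$ be the Taylor polynomial of $\gamma_y$, and let $\|P\|_R=\sum\|P_j\|R^j$.

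\emph{Annulus case, $R\ge\hat\nu$.} Let $D_R=\{|\re z|\le R\}$. In terms of $u$, this is $\big|\log|u|\big|\le\beta$, where $\beta=2\pi R/\hat\nu\ge2\pi$. Let $M=\lceil100K\bar w/\beta\rceil$. Let $P=\sum_{-M\le j<M}P_ju^j$ be the Laurent polynomial such that $\gamma_y-P$ vanishes to order $2M$ at $u=1$, and let $\|P\|_R=\sum\|P_j\|e^{\beta|j|}$. We shall use the function $\theta(u)=(u-1)^2/u$. It satisfies $e^a/2\le|\theta|\le2e^a$ when $\big|\log|u|\big|=a\ge2$.

\smallskip
\emph{Claim 1: if $R\le r/160$, then $s+\log\|P\|_R\le\frac32w-2$.}

Let $B$ be the maximum of $\|\gamma_y\|$ on $|z|\le5R$. Lemma~\ref{lem:slow}(a) gives $s+\log B\le\frac43w$. As $w\ge100$, it suffices to show that $\|P\|_R\le4B$. In the disc case, this follows from Cauchy's inequalities.

In the annulus case, Lemma~\ref{lem:slow}(c) shows that $\gamma_y$ is a holomorphic function of $u$ on $\big|\log|u|\big|\le4\beta$, bounded by $B$. Integrating over the boundary of this annulus gives Hermite's formula
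\[
\gamma_y(u)-P(u)=\frac{1}{2\pi\ii}\oint\frac{\theta(u)^M}{\theta(v)^M}\,\frac{\gamma_y(v)}{v-u}\,dv .
\]
This is Cauchy's formula for $(\gamma_y-P)/\theta^M$. The term $P/\theta^M$ contributes nothing, since its only pole is at $1$ and it vanishes at infinity. On the circles $\big|\log|u|\big|=2\beta$ we have $|\theta(u)/\theta(v)|\le1/2$, so $\|P(u)\|\le3B$ there. Hence $\|P_j\|\le3Be^{-2\beta|j|}$, and $\|P\|_R\le4B$.

\smallskip
\emph{Claim 2: if $s+\log\|P\|_R\le\frac32w+2$, then $r\ge R/2$, and $\gamma_y$ extends to $\frac12D_R$, where $\|\gamma_y-P\|\le e^{-16Kw}$.}

On $D_R$, both $|t|$ and $\|P\|$ are at most $e^{8w}$. So the residual $E(t(y)e^{2\pi z},P)$ is bounded by $e^{Kw}$. Since $E$ vanishes on $\sZ$, the residual is divisible by $z^M$ in the disc case, and by $\theta^M$ in the annulus case. Apply the maximum principle to the quotient. On $\frac12D_R$, the bound improves by a factor $2^{-M}$, respectively $(4e^{-\beta/2})^M\le e^{-\beta M/4}$. So the residual is at most $e^{-20Kw}$ there.

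Lemma~\ref{lem:newton}(a), with $a=8w$, now gives a holomorphic lift to $\sZ$ within $e^{-16Kw}$ of $P$. It takes the value $y$ at $z=0$, so it extends $\gamma_y$. Its weight is at most $\frac32w+3\le2w$, so $r\ge R/2$.

\smallskip
\emph{The procedure.} Let $R$ run downwards through the powers of two, starting from the largest one not exceeding $\bar w/2$. Compute $s+\log\|P\|_R-\frac32w$ within $1$, and stop as soon as the computed value is nonpositive. By the two claims, we stop with $r/320\le R\le2r$. Then $\rho(y)=R/128$ satisfies (a). For (b), evaluate the last predictor at the given points, and refine the values by Lemma~\ref{lem:newton}(b). Under the hypothesis of (c), the last predictor belongs to the annulus case, and it is the required Laurent polynomial.

\smallskip
\emph{The cost.} We try $O(\log W)$ values of $R$. For each of them $M=O(K\hat\ell)=O^*(W)$, and in the annulus case $M\beta=O^*(W)$. The germ $\gamma_y$ is holomorphic and bounded by $e^{2w}$ on a disc of radius $W^{-O(1)}$ about $z=0$, respectively $u=1$. Its first $2M$ Taylor coefficients are therefore bounded by $e^{O^*(W)}$.

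We compute them by iterating $\cN$ on truncated series, doubling the order each time. In exact arithmetic, every iterate is a truncation of the true series. Near such a truncation, $\cN$ has Lipschitz constant $e^{O^*(W)}$ for the $\ell^1$ norm on coefficients. The $O(\log M)$ iterations thus lose $O^*(W)$ bits in all, and cost $O^*(LMW)$.

In the annulus case, we obtain $u^MP$ by multiplying the series by $u^M$, truncating it, and applying a Taylor shift. These operations, and the weights in $\|P\|_R$, magnify errors by $e^{O^*(W)}$. So a precision of $O^*(W)$ bits suffices throughout. The evaluations and refinements in (b) cost $O^*(L\hat\ell W)$, by Subsection~\ref{ssec:tools}.
\end{proof}

\subsection{Exploring the curve}

For a power of two $h$, let $\mathcal G_h=h\Z+\ii\min(h,1)\Z$. These lattices are nested, and all contain $\ii\Z$. We say that $y$ \emph{lies over} $\mathcal G_h$ if $\frac1{2\pi}\log t(y)\in\mathcal G_h$. Once $\rho=\rho(y)$ has been computed, we define:
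\begin{itemize}
\item the \emph{children} of $y$: the points $\gamma_y(z)$, with $|z|\le2\rho$, that lie over $\mathcal G_h$ for $h=2^{-22}\rho$;
\item the \emph{twins} of $y$: the points $\gamma_y(\ii k)$ with $k\in\Z$ and $|k|\le\rho/2$, including $y$ itself.
\end{itemize}
Twins lie in the same fiber as $y$, and the step from $y$ also serves for them. By periodicity, we may restrict to $|\im z|\le\hat\nu$ when listing children and twins. This leaves $O(1+\min(r(y),\hat\nu))=O(\hat\ell)$ values of $z$.

\medskip
\noindent\textbf{Algorithm} \textsf{Explore}. Put the start points in a queue, each with the hint $1$. While the queue is not empty, remove a point $y$ from it. If $y$ is a twin of a point already visited, discard it. Otherwise \emph{visit} $y$ as follows.
\begin{enumerate}
\item Compute $\rho(y)$, the children and the twins of $y$. By comparing the twins with $y$, decide whether $\nu(y)\le\rho(y)/2$, and if so find $\nu(y)$.
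\item If $\bar w(y)\le2W$ and $\rho(y)\ge W^{-2}$, add the children to the queue. Their hint is $\nu(y)$ if it was found in Step~1, and $\infty$ otherwise.
\item If $\bar w(y)\ge2W/3$ and $|t(y)|<1$, apply Lemma~\ref{lem:step}(c) with the hint $\nu(y)$. If, in each of the components $x_1,\dots,x_N$ of the result, the coefficient of largest modulus has nonnegative index, output the vector of constant coefficients of these components.
\end{enumerate}

On the circles $|t|=e^{2\pi\tau}$ of the start branches, we have $\nu=1$, $r\ge1$ and $w=O^*(s)$. We take $W$ large enough that $w<W/5$ there. By Step~2 and Lemma~\ref{lem:slow}(a), every visited point satisfies $w\le3W$ and $r\ge W^{-2}$. The hints are valid by Lemma~\ref{lem:slow}(c). Whenever Step~3 applies, Lemma~\ref{lem:cusp}(c) shows that $\nu(y)$ was found in Step~1 and is at most $r(y)/320$. So the algorithm is well defined.

\begin{lemma}\label{lem:cost}
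Algorithm \textsf{Explore} handles $O^*(H)$ points and uses $O^*(LHW)$ bit operations.
\end{lemma}
\begin{proof}
We first show that the sets $B(y)$, for the visited points $y$ other than start points, are pairwise disjoint. Each such $y$ is a child. By Lemmas~\ref{lem:slow}(a) and~\ref{lem:step}(a), it lies over some $\mathcal G_h$ with $h\ge2^{-43}r(y)$.

Suppose that $y$ is visited before $y'$, and that $B(y)$ meets $B(y')$. Their radii are then within a factor $2^{10}$ of each other. If $r$ is the smaller one, we have $y'=\gamma_y(z)$ with $|z|\le2^{-44}r$. Both points lie over a common lattice $\mathcal G_h$ with $h\ge2^{-43}r$. So $z\in\mathcal G_h$ and $|z|<h$, which forces $z\in\ii\Z$. Thus $y'$ is a twin of $y$, and would have been discarded.

The start points have total load $O^*(s\sC)$. Lemma~\ref{lem:area} and Proposition~\ref{prop:integral} now give
\begin{equation}\label{eq:load}
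\sum_{y\text{ visited}}\ell(y)=O^*(H).
\end{equation}
Since $\ell\ge1$, the algorithm terminates.

Next, we check that $\hat\ell=O(\ell)$ at every visited point. Only the hint $\infty$ needs attention. Suppose that a child $y'$ of $y$ has $\nu(y')\le\rho(y)/2$. Then Lemma~\ref{lem:slow}(b) gives $\nu(y)\le\rho(y)/2$, and the hint is finite. The hint $\infty$ therefore implies $\nu(y')>\rho(y)/2\ge2^{-22}r(y')$, as required. By Lemma~\ref{lem:step} and~\eqref{eq:load}, the visits cost $O^*(LHW)$ in all, and they produce $T=O^*(H)$ points.

It remains to recognize twins. Distinct points over the same $t$ are at distance at least $e^{-2KW}$, by Lemma~\ref{lem:newton}(b). For the real and imaginary part of each coordinate, keep a sorted list of the approximate values produced so far. Cut each list into runs at the gaps larger than $2e^{-4KW}$. A run has diameter at most $2Te^{-4KW}$. Two points are therefore equal exactly when they have the same $t$ and belong to the same run in every list.

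Inserting a point takes $O^*(1)$ comparisons of $O^*(W)$-bit numbers. Renumbering the runs, and comparing the run numbers of one point with those of all stored twins, takes $O^*(T)$ operations. The total is $O^*(T(W+T))=O^*(HW)$.
\end{proof}

\begin{lemma}\label{lem:shadow}
Consider a path in $\sZ$ that begins at a start point, and along which $w\le W$ and $r\ge1/W$. Every point of the path has the form $\gamma_y(z)$, with $y$ visited and $|z|<\rho(y)$.
\end{lemma}
\begin{proof}
The points of this form make up an open set $\mathcal U$, which contains the start points. It suffices to show that a point of the path in the closure of $\mathcal U$ belongs to $\mathcal U$. There are finitely many visited points, so such a point is $\gamma_y(z)$, with $y$ visited and $|z|\le\rho(y)$.

By Lemma~\ref{lem:slow}(a), $w(y)\le3W/2$ and $\rho(y)\ge2^{-21}/W\ge W^{-2}$. So the children of $y$ entered the queue. One of them is $y'=\gamma_y(z')$ with $|z-z'|\le h=2^{-22}\rho(y)$. Whether it was visited or discarded, $y'$ is a twin $\gamma_{y''}(\ii k)$ of a visited point $y''$. Applying Lemma~\ref{lem:slow}(a) twice, we get $\rho(y'')\ge2^{-20}\rho(y)=4h$. Our point equals $\gamma_{y''}(\ii k+z-z')$, and $|\ii k+z-z'|\le\frac34\rho(y'')$.
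\end{proof}

\begin{proposition}\label{prop:explore}
Every vector output by \textsf{Explore} is within $e^{-W}$ of a point of $\Lambda$. Every point of $\Lambda$ is within $e^{-W}$ of an output vector.
\end{proposition}
\begin{proof}
Let $y$ be a point to which Step~3 applies. By Lemma~\ref{lem:cusp}, $k>0$, the puncture $b=\iota(0)$ lies over $t=0$, and $\gamma_y(z)=\iota(e^{2\pi z/\nu(y)})$. Step~3 thus obtains the Laurent coefficients of $x_i\circ\iota$ within $e^{-3w(y)}$. We have $|x_i(y)|\ge e^{-w(y)}$, so by Lemma~\ref{lem:cusp}(b), the index of the largest computed coefficient is the order of $x_i$ at $b$. Hence a vector is output exactly when $x(b)$ is finite, and it is then within $e^{-W}$ of $x(b)$.

It remains to show that every $b\in\Zb$ over $t=0$ arises in this way. At most $H_1$ punctures have $t\ne0,\infty$. So there is an open sector of angle $2\pi/H_1$ in the $t$-plane over which no puncture lies. Over this sector, $\Zo$ is an unramified covering. Lift the ray that bisects the sector, in such a way that the lift tends to $b$ as $t\to0$. By~\eqref{eq:quarter}, $r\ge1/(8H_1)\ge1/W$ along the lift. For $|t|\ge e^{2\pi\tau}$, the lift lies on a start branch.

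Begin at the start point of that branch, and move along the circle $|t|=e^{2\pi\tau}$ to the lifted ray. Then follow the ray towards $b$, up to the first point $y^*$ of weight $W$. By Lemma~\ref{lem:shadow}, $y^*=\gamma_y(z)$ with $y$ visited and $|z|<\rho(y)$. We have $w(y)\ge3W/4$, so Lemma~\ref{lem:cusp} applies to $y$, and $y^*=\iota(u^*)$ with $|u^*|\le\varrho'$.

The image under $\iota$ of the segment from $u^*$ to $0$ is one end of the lifted ray, and $w\ge W/5$ on it. If $k<0$, this is the end where $t\to\infty$. It then contains a point over $|t|=e^{2\pi\tau}$, where $w<W/5$, a contradiction. So $k>0$, $\iota(0)=b$ and $|t(y)|<1$. Step~3 therefore applies to $y$.
\end{proof}

\subsection{Recovering the parametrization}

\paragraph{Selecting the points.} Let $\xi\in\Lambda$. Proposition~\ref{prop:height}(a) gives $\|\xi\|\le e^{H_1}$. It also shows that each of $\xi_1,\dots,\xi_N$ and $J(0,\xi)$ is either zero or at least $e^{-H_1}$ in modulus. If $W\ge10KH_1$, evaluating $J(0,\cdot)$ at an output vector thus decides whether the point it approximates is in $Z(\f)$. When $S=Z(\f)$, we keep only the vectors that pass this test. When $S=V(\f)$ is finite, we have $S=\Lambda$, and we keep them all.

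By Proposition~\ref{prop:height}(c), the points of $S$ are at least $e^{-H_1}$ apart. We remove repetitions by sorting, as in Lemma~\ref{lem:cost}, and obtain one approximation of each point. This gives the boxes. Since $S$ is stable under conjugation, a point is real exactly when its approximation has imaginary part at most $e^{-W}$.

\paragraph{Finding a separating form.} Subtracting all pairs of points at full precision would be too expensive. Instead, for the real and imaginary part of each $x_i$, sort the approximate values, and round the consecutive gaps to floating-point numbers with $O^*(1)$ bits. Up to sign, every difference is a sum of consecutive gaps. These are nonnegative, so there is no cancellation.

Running sums therefore give, in total time $O^*(\sC W+\sC^2)$, a vector $\delta$ with $O^*(1)$ bits for each pair $\xi\ne\xi'$ in $S$, such that
\[
\|\delta-2^j(\xi-\xi')\|\le\frac{\|\delta\|}{N(3\sC^2)^{N+1}}\qquad\text{for some }j\in\Z .
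\]
Choose $\lambda_1,\dots,\lambda_N$ in $\{1,\dots,\sC^2\}$ one after the other, so that
\[
|\lambda_1\delta_1+\cdots+\lambda_i\delta_i|\ge|\delta_i|/2\qquad\text{for all these vectors }\delta .
\]
Each $\delta$ excludes at most one value of $\lambda_i$, and there are fewer than $\sC^2$ of them. So this is possible, and takes time $O^*(\sC^2)$. The condition implies that each partial sum is at most $1+2\sC^2$ times the next one in modulus. Hence $|\lambda(\delta)|\ge(3\sC^2)^{-N}\|\delta\|$, and it follows that $\lambda(\xi)\ne\lambda(\xi')$.

\paragraph{Computing the polynomials.} The polynomials~\eqref{eq:param} have rational coefficients, because $S$ is defined over $\Q$. Let $a_i$ be the leading coefficient of the $i$th integer polynomial in Proposition~\ref{prop:height}(b). For every $S'\subset S$, the number $a_i\prod_{\xi\in S'}\xi_i$ is an algebraic integer. Therefore $a_1\cdots a_N$ is a common denominator for~\eqref{eq:param}, and it is at most $e^{NH_1}$ in absolute value.

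The same proposition gives $\sum_{\xi\in S}\log^+\|\xi\|\le NH_1$. So the polynomials~\eqref{eq:param}, and their analogues for all subsets of $S$, have $\ell^1$ norm $e^{O^*(H)}$. This proves the height bound.

We compute $\sum_\xi\xi_i/(T-\lambda(\xi))=v_i/q$ along a balanced binary tree, in fixed-point arithmetic. Each of the $O(\log\sC)$ levels loses $O^*(H)$ bits, so the final error is $e^{O^*(H)-W}$. For $W$ larger than a suitable quantity $O^*(H)$, continued fractions recover the exact coefficients. This costs $O^*(\sC W)$.

The total cost is $O^*(LHW)=O^*(LH(H+\sigma))$, which proves Theorem~\ref{thm:main}.

\section{Application to polynomial minimization}\label{sec:min}

We prove Theorem~\ref{thm:min}. For $1\le k\le p$, consider the following system in the blocks $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_p)$:
\[
h_1=\cdots=h_p=0,\qquad\sum_{i=1}^pY_i\frac{\partial h_i}{\partial X_j}=0\quad(2\le j\le n),\qquad Y_k=1 .
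\]
On $V$, the Jacobian matrix of $\h$ without its first column has rank at least $p-1$, with equality exactly at the critical points of $x_1$. At such a point, its left kernel is a line, which is real if the point is real. Each of the $p$ systems therefore has finitely many solutions. The real critical points are exactly the projections of their real solutions.

These systems have height at most $s+\log d$, and programs of length $Ln^{O(1)}$. Their B\'ezout number is the coefficient of $\vartheta_1^n\vartheta_2^p$ in
\[
(d\vartheta_1)^p\,\big((d-1)\vartheta_1+\vartheta_2\big)^{n-1}\,\vartheta_2 ,
\]
which is $\sC$. The number $\sD$ is a sum of $O(n^2)$ coefficients of products obtained by deleting at most two factors. Each of them is at most $\binom{n-1}{j}d^p(d-1)^{n-p+2}$, for some $j$ with $p-3\le j\le p$. Hence $\sD=O(n^4d^2\sC)$.

We apply Theorem~\ref{thm:main} to the $p$ systems, and take the least first coordinate among their real solutions. The sign of each first coordinate can be read from its approximation, since it is either zero or at least $e^{-H_1}$ in modulus. Finally, $V$ is smooth, so any minimizer of $x_1$ on $V\cap\R^n$ is a critical point. This proves Theorem~\ref{thm:min}.

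\section{Proof of Proposition~\ref{prop:height}}\label{sec:heights}

\paragraph{Arithmetic classes.} Let $X$ be an effective equidimensional cycle, defined over $\Q$, in a product $\prod_j\P^{l_j}$. D'Andrea, Krick and Sombra attach to it a class $[X]$ in $\R[\zeta,(\vartheta_j)_j]/\langle\zeta^2,(\vartheta_j^{l_j+1})_j\rangle$. We use the following facts, in which inequalities are coefficientwise and $\mathrm m$ denotes the logarithmic Mahler measure.
\begin{enumerate}
\item[(A1)] The class is additive and nonnegative, and the whole space has class $1$~\cite[Proposition~2.51]{DKS13}.
\item[(A2)] If a multi-homogeneous integer polynomial $Q$ vanishes on no component of $X$, then $[X\cdot\operatorname{div}Q]\le[X]\,(\log\|Q\|_1\,\zeta+\sum_j\deg_j(Q)\vartheta_j)$~\cite[Theorem~0.3]{DKS13}.
\item[(A3)] If $Q$ is primitive, then $[\operatorname{div}Q]=\mathrm m(Q)\zeta+\sum_j\deg_j(Q)\vartheta_j$~\cite[Proposition~2.53]{DKS13}.
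\item[(A4)] If $\mathrm{pr}$ forgets the factors with $j\in I$, then $[\mathrm{pr}_*X]\prod_{j\in I}\vartheta_j^{l_j}\le[X]$~\cite[Proposition~2.64]{DKS13}.
\end{enumerate}
Suppose that $X$ is a union of components of codimension $k$ of the zero set of $Q_1,\dots,Q_k$. Then $[X]$ is at most the product of the $k$ linear factors in (A2). To see this, intersect with the $Q_i$ in turn, each time first dropping the components on which $Q_i$ vanishes.

\paragraph{Values of one function at the zeros of another.}

\begin{lemma}\label{lem:plane}
Let $\Zb'$ be a union of components of $\Zb$ that is defined over $\Q$. Let $\phi=A/B$ and $\omega=A'/B'$, where $A,B,A',B'\in\Z[t,\X]$ have degree $O^*(1)$ and height $O^*(s)$. Suppose that $BA'B'$ vanishes identically on no component of $\Zb'$. Then $\omega$ has $O^*(\sD)$ zeros on $\Zb'$, counted with multiplicity. Moreover,
\[
\prod_{b\in\Zb':\ \omega(b)=0,\ \phi(b)\ne\infty}(U-\phi(b))^{\operatorname{ord}_b\omega}
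\]
is proportional to a nonzero integer polynomial of logarithmic Mahler measure $O^*(H)$.
\end{lemma}
\begin{proof}
Let $X$ be the closure of the graph of $(\phi,\omega)$ in $\P^1\times\P^{\bn}\times\P^1\times\P^1$, where $\P^\bn=\prod_j\P^{n_j}$ and the affine coordinates are $t,\X,U,U'$. It is a union of components of the expected dimension of the zero set of $\F$, $BU-A$ and $B'U'-A'$. Put $\Theta=\vartheta_0+\cdots+\vartheta_m$, and let $\mu,\mu'$ correspond to the last two factors. For some $\eta=O^*(s)$ and $k=O^*(1)$, we have
\[
[X]\le(\eta\zeta+k\Theta+\mu)(\eta\zeta+k\Theta+\mu')\prod_{i=1}^N(\eta\zeta+\vartheta_0+\chi_i).
\]
The direct image of $X$ in the last two factors is the divisor of a primitive polynomial $Q(U,U')$. By (A3) and (A4), its degrees are at most $k\sD$, and $\mathrm m(Q)\le2\eta k^2\sD$.

The line $U'=0$ is not a component of this divisor. By the projection formula, their intersection is the image under $\phi$ of the divisor of zeros of $\omega$. This bounds the number of zeros, and shows that $Q(U,0)$ is proportional to the product in the statement. Finally, Jensen's inequality in the variable $U'$ gives $\mathrm m(Q(U,0))\le\mathrm m(Q)$.
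\end{proof}

\paragraph{Proof of (a) and (b).} Part (b) is the case $\phi=x_i$, $\omega=t$ of the lemma.

For (a), let $\kappa$ range over the coordinates and the coordinates minus $1$. Consider the union of the components on which neither $\psi$ nor $\kappa$ is constant; it is defined over $\Q$. On it, put
\[
\omega_\kappa=\frac{d\psi}{d\kappa/\kappa}.
\]
Since $dx/dt=-\operatorname{adj}(\partial\F/\partial\X)\,\g/J$, this function has the form required by the lemma.

Let $b\in\Sigma_\psi$ be a puncture. Then some nonconstant $\kappa$ vanishes at $b$. This is clear if $b\in\sZ$. Otherwise some coordinate has a pole at $b$, because $\sZ$ is closed in $\C^{2N+4}$, and we take its inverse. For this $\kappa$, the form $d\kappa/\kappa$ has a simple pole at $b$, so $\operatorname{ord}_b\omega_\kappa=m_\psi(b)$.

If $b\in\Sigma_\psi$ is not a puncture, then $\operatorname{ord}_b\omega_t=m_\psi(b)-1\ge m_\psi(b)/2$. Summing the bounds of the lemma over the $O(N)$ functions $\kappa$ proves (a).

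\paragraph{Proof of (c).} Let $\xi$ be an isolated zero of $\f$. The map $\f:\C^N\to\C^N$ is then dominant, so its Jacobian determinant $J_0$ is not zero. Take the closure of the graph of $\f$ in $\P^\bn\times\P^N$. Intersect it with the divisor formed by $J_0=0$ and the $m$ hyperplanes at infinity of $\P^\bn$. With $\eta$ and $k$ as before, and $\mu$ corresponding to $\P^N$, the resulting cycle has class at most
\[
\big(\eta\zeta+k(\vartheta_1+\cdots+\vartheta_m)\big)\prod_{i=1}^N(\eta\zeta+\mu+\chi_i).
\]
By (A3) and (A4), its direct image in $\P^N$ is defined by a nonzero integer polynomial $Q$, of degree $O^*(\sD)$, with $\mathrm m(Q)=O^*(H)$. Hence $\log\|Q\|_1\le\mathrm m(Q)+\deg(Q)\log(N+1)=O^*(H)$. We dehomogenize $Q$.

There is an algebraic set $\mathcal E\subset\C^N$ of codimension at least $2$ such that $\f$ is a finite unramified covering over the complement of $\{Q=0\}\cup\mathcal E$. The coefficients of $\prod_{\f(x)=c}(T-x_i)$ are rational functions of $c$ that are regular on this complement, hence regular wherever $Q\ne0$. So the fibers of the covering remain bounded when $c$ remains in a compact subset of $\{Q\ne0\}$.

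The lowest homogeneous part of $Q$ has modulus at least $1$ at some point $a_0$ of the unit torus. By the bounds on $Q$, there is $\varepsilon=e^{-O^*(H)}\le1$ such that
\[
Q(ua)\ne0\qquad\text{for }\|a-a_0\|\le\varepsilon,\quad0<|u|\le2\varepsilon .
\]

Near $\xi$, the map $\f$ is finite, of some degree $e_\xi$. Let $R_i(c,T)=\prod(T-x_i+\xi_i)$, the product being over the $e_\xi$ solutions of $\f(x)=c$ near $\xi$, with multiplicity. Its coefficients are holomorphic near $c=0$, and $R_i(0,T)=T^{e_\xi}$. Let $A=\sum_jA_j$ be one of these coefficients, expanded into homogeneous polynomials.

For a dense set of $a$ with $\|a-a_0\|\le\varepsilon$, the punctured line $\C^*a$ misses $\mathcal E$. Over $\{ua:0<|u|<2\varepsilon\}$, the sheets that tend to $\xi$ are then permuted by the monodromy. So $A(ua)$ extends holomorphically to $|u|<2\varepsilon$. On $|u|=\varepsilon$, it is bounded by a number $B$ that does not depend on $a$. By Cauchy's inequalities and density, $|A_j(a)|\le B\varepsilon^{-j}$ for all $a$ with $\|a-a_0\|\le\varepsilon$.

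Since $A_j$ has degree $j$, the maximum principle on lines through $a_0$ gives $|A_j(a)|\le B(2/\varepsilon^2)^j$ for $\|a-a_0\|\le2$. This includes all $a$ with $\|a\|\le1$. The series $A$ therefore converges for $\|c\|<\varepsilon^2/2$.

We have $\xi\in\Lambda$, so $\|\xi\|\le e^{O^*(H)}$ by (b). Hence $\|\f\|<\varepsilon^2/2$ on a ball about $\xi$ of radius $e^{-O^*(H)}$. The identity $R_i(\f(x),x_i-\xi_i)=0$ holds near $\xi$, so it holds on the whole ball. At a zero $x$ of $\f$ in this ball, it reads $(x_i-\xi_i)^{e_\xi}=0$ for every $i$. Thus $x=\xi$, which proves (c).

\end{document}
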